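# Event complexity of near-optimal sample-and-hold formation control for first-order multi-agent systems under Denial-of-Service attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often an optimal formation controller has to be sampled. The followers are fully actuated first-order agents with a common scalar drift and a quadratic team cost. They hold the optimal feedback and refresh it at common instants. For a sufficiently small $\varepsilon$, the cost must stay within a factor $1+\varepsilon$ of the optimum, and events are counted until the cost-to-go has fallen by the factor $\varepsilon$. The worst case is taken over all networks whose optimal closed loop has condition number at most $\kappa$.

Without attacks, the least number of events is of exact order $\varepsilon^{-1/2}\ln\kappa+\varepsilon^{-1/4}\kappa^{1/2}$, and a timetable fixed in advance attains it. Now let a Denial-of-Service (DoS) attacker block any subset of followers for a total time $D\le\kappa$, measured in units of the fastest closed-loop time constant, and for at most a small multiple of $\varepsilon$ in each unit interval. For fixed $\varepsilon$, the least number of events becomes $\kappa^{1/2}+D^{1/3}\kappa^{2/3}$, up to a factor $\kappa^{o(1)}$. A centralized event-triggered rule attains this bound. For each fixed $D>0$, every timetable needs at least a constant times $\kappa^{5/6}$ events. In this setting, event triggering therefore gains only a constant factor over the best timetable without attacks, and a power of $\kappa$ with them.

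**Keywords:** multi-agent system · formation control · DoS attacks · optimal control · event-triggered control · lower bounds

## 1 INTRODUCTION

Event-triggered control refreshes a feedback law only when a condition on the state is met [2]. In multi-agent systems (MASs) it is used to reduce the number of transmissions and actuator updates [3]. When the sampled law is optimal, the loss in cost is the integral of the squared holding error [4], so each saved event has a measurable price.

DoS attacks interrupt the control action, and they are usually modeled by limits on their duration and frequency [5]. Zhang and Yang [1] bring these subjects together. They sample an optimal formation law, use a threshold built from the control signals, and set the input to zero during attacks. Their analysis addresses stability and Zeno behavior, and they illustrate the saving of resources by simulation. This raises two questions. How many events does near-optimal formation need under attack? Does triggering on the state do better than a well-chosen timetable?

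Earlier comparisons point in both directions. Level triggering beats periodic sampling for a noisy integrator [6], but a decentralized level rule loses this advantage in large networks [7]. Event triggering cannot improve both the $\ell_2$ gain and the transmission rate of optimal periodic $h_\infty$ control [8]. The traffic of a given linear loop can be computed by abstractions [9], and sampling early can reduce it [10]. For a fixed linear plant, the asymptotically best sampling density is studied in [11]. To our knowledge, no earlier work gives matching bounds on the number of events in terms of the conditioning of the network and the duration of the attack.

Several of our tools come from numerical analysis. Chebyshev steps give a square-root gain for linear equations [12], parabolic problems [13] and consensus [14], and polynomial approximation gives the corresponding lower bounds [15]. The sensitivity of such steps to perturbations is studied in [16]. The idea of following a long step by nested damping steps appears in [17, 18].

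We consider fully actuated first-order followers with a common scalar drift, a team cost and common sampling instants. The main contributions are the following worst-case bounds. The lower bounds require $\varepsilon$ to be below an absolute constant.

1. Without attacks, the optimal number of events is $\Theta(\varepsilon^{-1/2}\ln\kappa+\varepsilon^{-1/4}\kappa^{1/2})$, and a timetable attains it. Periodic sampling and the usual relative threshold need at least order $\kappa$.
2. Under attacks of total duration $D\le\kappa$ that may block followers selectively and are sparse in each unit interval, the optimal number for fixed $\varepsilon$ is $\kappa^{1/2}+D^{1/3}\kappa^{2/3}$, up to a factor $\kappa^{o(1)}$. The maneuver lasts a time of order $\kappa$, so an attack length rate $\rho=D/\kappa$ forces an event rate of order $\rho^{1/3}$. No bound on the attack frequency is assumed.
3. Under the same attacks, every timetable needs at least a constant times $\kappa^{5/6}\min\{D^{1/3},D^{1/6}\}$ events. For fixed $D>0$, this separates event triggering from all timetables, periodic or not, by a power of $\kappa$.

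Section 2 states the problem. Section 3 constructs the triggering rules, and Section 4 proves the lower bounds. Section 5 gives an example, and Section 6 concludes.

## 2 PROBLEM STATEMENT AND PRELIMINARIES

### 2.1 Graph theory

There are $N$ followers and one leader. Follower $i$ gives weight $a_{ij}\ge0$ to follower $j$ and weight $b_i\ge0$ to the leader. Its neighbor set is $\mathcal N_i=\{j:a_{ij}>0\}$. The graph may be directed. Let $\mathcal L$ be its Laplacian and put $H=\mathcal L+\operatorname{diag}(b_i)$. We assume that every follower is reachable from the leader, so that $H$ is invertible.

### 2.2 Problem formulation

Let $z_i=x_i-x_0-\iota_i\in\mathbb R^n$ be the deviation of follower $i$ from its prescribed offset $\iota_i$ relative to the leader. We consider

$$\dot z_i=az_i+\alpha_i(t)B_iu_i+f_i(t,z_i),\tag{1}$$

where $a\ge0$, $B_i$ is invertible, and $f_i$ is unknown with $f_i(t,0)=0$. The signal $\alpha_i$ is $0$ when follower $i$ is blocked and $1$ otherwise. The neighborhood formation error is $e=(H\otimes I_n)z$. With $\bar u_i=\alpha_iu_i$, the team cost is the sum of the performance indices used in [1]:

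$$J=\sum_{i=1}^N\int_0^\infty\Big(e_i^TQ_{ii}e_i+\bar u_i^TR_{ii}\bar u_i+\sum_{j\in\mathcal N_i}\bar u_j^TR_{ij}\bar u_j\Big)dt,$$

where $Q_{ii}>0$, $R_{ii}>0$ and $R_{ij}\ge0$.

Let $R_i>0$ be the total weight on $\bar u_i$ in this sum. In the coordinates $y_i=R_i^{1/2}B_i^{-1}z_i$ and $v_i=R_i^{1/2}u_i$, the problem becomes

$$\dot y=ay+\alpha v+\psi(t,y),\qquad J=\int_0^\infty U\,dt,\qquad U=y^TWy+\|\alpha v\|^2,\tag{2}$$

with $W>0$ and $\alpha=\operatorname{diag}(\alpha_iI_n)$. Define

$$S=(a^2I+W)^{1/2},\qquad P=aI+S,\qquad V(y)=y^TPy,\qquad g=Py.$$

Since $P^2=2aP+W$, every trajectory satisfies

$$\dot V+U=\|\alpha v+g\|^2+2g^T\psi.\tag{3}$$

Thus, for $\alpha=I$ and $\psi=0$, the optimal cost is $V_0=V(y(0))$, the optimal law is $v=-g$, and the optimal closed loop is $\dot y=-Sy$. Rescaling time does not change the ratio $J/V_0$, so we normalize the largest eigenvalue of $S$ to $1$.

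**Assumption 1.** The spectrum of $S$ lies in $[1/\kappa,1]$, where $\kappa\ge2$.

Note that $a\le\lambda_{\min}(S)$, and hence $S\le P\le2S$. Fix a tolerance $0<\varepsilon\le1/2$ and put $\tau=10^{-5}\varepsilon$. Numerical constants are not optimized.

**Assumption 2.** The function $\psi$ is measurable in $t$ and Lipschitz in $y$. It satisfies $\|\psi(t,y)\|\le\ell\|y\|/\kappa$ for a known $\ell\in[0,\tau]$. In particular, $\|\psi\|\le\ell\|g\|$.

The optimal law is sampled at events $0=t_0<t_1<\cdots$, so that

$$v(t)=-g_k,\qquad g_k=g(t_k),\qquad t\in[t_k,t_{k+1}).$$

This interval is called a *hold*. The *step* of a hold of duration $\Delta$ is $h=(e^{a\Delta}-1)/a$, or $h=\Delta$ if $a=0$. Let $h(t)$ be the step accumulated since $t_k$. Variation of constants gives

$$g(t)=(I-h(t)S)g_k+P\int_{t_k}^te^{a(t-t')}\big[(I-\alpha)g_k+\psi\big]dt'.\tag{4}$$

### 2.3 DoS attack model

An attack is a measurable choice of $\alpha$. Let $\Omega=\{t:\alpha(t)\ne I\}$. At each time in $\Omega$, any subset of followers may be blocked.

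**Definition 1.** An attack is *$D$-admissible* if $|\Omega|\le D$ and $|\Omega\cap[t,t+1]|\le\tau$ for all $t\ge0$.

**Definition 2.** A *rule* chooses the events deterministically and causally from the past state and attack, with finitely many events in each bounded interval. It may depend on the network. A *timetable* is a rule that depends on neither the state nor the attack. A rule is *$\varepsilon$-optimal* if $J\le(1+\varepsilon)V_0$ for all $y(0)\ne0$ and all admissible attacks. Its *event count* is the number of events in $[0,t^*)$, where $t^*$ is the first time at which $V\le\varepsilon V_0$.

**Definition 3.** Let $\psi=0$. For a given network, minimize over $\varepsilon$-optimal rules the largest event count over initial states and $D$-admissible attacks. The supremum of this number over all networks satisfying Assumption 1 is $E(\varepsilon,\kappa,D)$. Restricting the rules to timetables defines $E_{\rm time}(\varepsilon,\kappa,D)$.

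**Remark 1.** Some local limit of order $\varepsilon$ is needed in Definition 1. If $a=0$ and the state starts in the fastest mode, blocking all followers for an initial time $\Delta$ adds $\Delta V_0$ to the cost of every controller.

## 3 Triggering Rule Design

This section first gives a sufficient condition for near-optimality and a basic sequence of steps. It then constructs a timetable for the attack-free case and an event-triggered rule for the general case.

### 3.1 Cost analysis and Chebyshev blocks

The following threshold is a centralized form of the one used in [1, 4].

**Lemma 1.** Let Assumptions 1–2 hold and let the attack be admissible. Suppose that on every hold

$$\|g(t)-g_k\|\le\sigma\|g_k\|,\qquad\sigma=\sqrt\varepsilon/4.\tag{5}$$

Then $J\le(1+\varepsilon)V_0$ and $t^*\le C\kappa\ln(1/\varepsilon)$ for an absolute constant $C$. Periodic sampling with period $\sigma/5$ satisfies (5).

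*Proof.* While (5) holds, $\frac34\|g_k\|\le\|g\|\le\frac54\|g_k\|$. Therefore

$$\|\dot g\|\le\|g\|+2\|g_k\|+2\ell\|g\|\le4\|g\|\le5\|g_k\|.$$

This proves the last claim. It also shows that $\|g\|^2$ varies by a factor of at most $e^8$ on a unit interval.

Let $I_m=\int_m^{m+1}\|g\|^2dt$. The part of $I_m$ coming from $\Omega$ is at most $e^8\tau I_m$. The right side of (3) is at most $(2\sigma^2+2\tau+\mathbf 1_\Omega)\|g\|^2$, so its integral over $[m,m+1]$ is at most $\varepsilon I_m/4$. Outside $\Omega$ we have $U\ge\frac{16}{25}\|g\|^2$, and hence $\int_m^{m+1}U\,dt\ge I_m/2$. It follows that

$$(1-\varepsilon/2)\int_m^{m+1}U\,dt\le V(y(m))-V(y(m+1)).$$

Summing over $m$ gives the cost bound. Finally, $I_m\ge e^{-8}V(y(m))/\kappa$. So $V$ contracts by a factor $1-c/\kappa$ in each unit interval, with $c>0$ absolute, which gives the bound on $t^*$. ∎

The next lemma uses the fourth-kind Chebyshev polynomial, which is known as a multigrid smoother [19]. The positivity in its proof is a case of the theorem in [20].

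**Lemma 2.** For every $T>0$ there are $s\le1+\sqrt{3T/2}$ positive steps $h_1,\dots,h_s$ with sum $T$ such that, for all $\lambda\in[0,1]$,

$$\Big|\prod_{i=1}^m(1-h_i\lambda)\Big|\le1\quad(1\le m\le s),\qquad\prod_{i=1}^s(1-h_i\lambda)^2\le\frac1{1+2T\lambda}.\tag{6}$$

*Proof.* Let $s$ be the least integer with $T_s:=2s(s+1)/3\ge T$. It suffices to treat $T=T_s$, since the steps can afterwards be multiplied by $T/T_s$.

Put $\nu=2s+1$ and $h_i=\sin^{-2}((s+1-i)\pi/\nu)$. For $\lambda=\sin^2\phi$,

$$p(\lambda):=\prod_{i=1}^s(1-h_i\lambda)=\frac{\sin\nu\phi}{\nu\sin\phi}.$$

Expansion at $\phi=0$ gives $\sum h_i=(\nu^2-1)/6=T$.

If $\lambda\le1/h_s$, all factors lie in $[0,1]$, so $p^2\le e^{-2T\lambda}$. Otherwise $\lambda\ge4/\nu^2$, so $p^2\le1/(\nu^2\lambda)\le1/(1+2T\lambda)$. This proves the second inequality.

For the first, put $\zeta=e^{2\mathrm i\phi}$. The product of the first $m$ factors is a constant multiple of

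$$\zeta^{-m}\prod_{j=1}^{2m}\big(1+e^{\mathrm i\pi(2j-2m-1)/\nu}\zeta\big)=\zeta^{-m}\sum_{k=0}^{2m}\zeta^k\prod_{l=1}^k\frac{\sin((2m+1-l)\pi/\nu)}{\sin(l\pi/\nu)}.$$

The equality is the $q$-binomial theorem. All coefficients are positive because $2m<\nu$. The modulus on the unit circle is therefore largest at $\zeta=1$. There $\lambda=0$, and the product of the factors equals $1$. ∎

We call this sequence a *block of size $T$*.

### 3.2 A timetable for the attack-free case

Let $r=C_0/\sqrt\varepsilon$, where $C_0$ is a sufficiently large absolute constant. The timetable has stages $j=0,1,\dots$. Stage $j$ consists of

$$r_j=8+\big\lceil r\min\{1,(\kappa/2^j)^2\}\big\rceil\tag{7}$$

blocks of size $2^j/r_j$. Apart from the time unit, it depends only on $\varepsilon$, $\kappa$ and $a$.

**Theorem 1.** Let Assumption 1 hold, with $\psi=0$ and $D=0$. The timetable (7) is $\varepsilon$-optimal, and its event count is at most

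$$C\big(\varepsilon^{-1/2}\ln\kappa+\varepsilon^{-1/4}\kappa^{1/2}\big),$$

where $C$ is absolute.

*Proof.* By (4), the eigenvectors of $S$ evolve independently. Both $V$ and the right side of (3) split into sums over them. So let $g(0)$ be a unit eigenvector with eigenvalue $\lambda$. Then $V_0\ge1/(2\lambda)$.

Put $x_j=2^j\lambda$. By (6), stage $j$ multiplies $\|g\|^2$ by at most

$$(1+x_{j+1}/r_j)^{-r_j}\le(1+x_{j+1}/8)^{-8}.$$

The first inequality of (6) now shows that every sample in stage $j$ satisfies

$$\|g_k\|^2\le3(1+x_j/8)^{-8}.\tag{8}$$

The factor $3$ covers $j=0$.

Since $dt\le dh$, a hold with step $h$ contributes at most $h^3\lambda^2\|g_k\|^2/3$ to $\int\|g-g_k\|^2dt$. Also $r_j\ge r\min\{1,x_j^{-2}\}$, because $\lambda\ge1/\kappa$. Thus (3) gives

$$J-V_0\le\frac1{\lambda r^2}\sum_{j\ge0}\frac{x_j^3\max\{1,x_j^4\}}{(1+x_j/8)^8}.$$

The terms are $O(\min\{x_j^3,x_j^{-1}\})$, so the sum is bounded by an absolute constant. For large $C_0$ we obtain $J-V_0\le\varepsilon V_0$.

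By (8), $V\le\varepsilon V_0$ at the start of any stage with $2^j\ge10\kappa\varepsilon^{-1/8}$. Stage $j$ has at most $r_j+\sqrt{3\cdot2^jr_j/2}$ events. Summing over the earlier stages gives

$$O\big(r\ln\kappa+\ln(\kappa/\varepsilon)+\sqrt{r\kappa}+\varepsilon^{-1/16}\sqrt\kappa\big),$$

which is the stated bound. ∎

### 3.3 An event-triggered rule under DoS attacks

A long hold is safe only when the fast modes are very small, and a brief selective attack excites them again. The rule below therefore checks each frequency band and repeats its damping block until the band is quiet.

Fix $0<\eta\le1/2$. Let $h_1,\dots,h_s$ be a block of size $\Lambda$, where $\Lambda\ge2$ depends only on $\eta$ and is so large that

$$\Gamma:=2+6s\ln\Lambda\le\Lambda^{(1+\eta)/2}.\tag{9}$$

Let $\Pi_j$ be the spectral projector of $S$ onto the band $(\Lambda^{-j-1},\Lambda^{-j}]$. Put

$$L=\ln\kappa,\qquad\beta=L^{-2},\qquad\bar D=D+\ell\kappa,\qquad\bar T=\min\{\kappa,(2\kappa/\bar D)^{2/3}\},$$

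with $\bar T=\kappa$ if $\bar D=0$. The rule monitors $g$ and the quantity $\omega(t)=|\Omega\cap[0,t]|+\ell t$.

> **Algorithm 1.** Repeat the following *cycle*.
>
> **Step 1.** Set $G=\|g\|$, $\gamma=\|Sg\|/G$, $T=\min\{\beta/\gamma,\bar T\}$ and $\theta=\beta^3/T$. Let $m\ge0$ be the least integer with $\Lambda^m\ge T$.
>
> **Step 2.** Perform one hold with step $T$.
>
> **Step 3.** Call $\mathrm{Damp}(m-1)$.
>
> **Procedure $\mathrm{Damp}(j)$.** If $j<0$, return. Otherwise call $\mathrm{Damp}(j-1)$. Then, while $\|\Pi_jg\|>\theta\Lambda^jG$, run a whole *level-$j$ block*: for $i=1,\dots,s$, perform a hold with step $\Lambda^jh_i$ and call $\mathrm{Damp}(j-1)$.
>
> **Abort.** As soon as $\omega$ has grown by $\beta^3$ since Step 1, end the current hold and start a new cycle.

**Theorem 2.** Let Assumptions 1–2 hold, and let $0\le D\le\kappa$. There is an $\varepsilon$-optimal rule whose event count, under every $D$-admissible attack, is at most

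$$C\kappa^\eta\big(\kappa^{1/2}+(D+\ell\kappa)^{1/3}\kappa^{2/3}\big),$$

where $C$ depends only on $\varepsilon$ and $\eta$. For $\kappa\ge\kappa_0(\varepsilon,\eta)$, Algorithm 1 is such a rule.

*Proof.* For bounded $\kappa$, use the periodic rule of Lemma 1. Assume from now on that $\kappa$ is large. Constants $C$ depend only on $\varepsilon$ and $\eta$.

Parts 1–4 concern one cycle. Normalize $G=1$, and write $\omega\le\beta^3$ for the growth of $\omega(t)$ since the cycle began. We make the estimates up to the first time at which $\|g\|=2$. Part 3 shows that this time does not occur.

*Part 1: effect on each band.* If $m\ge1$, then $\Lambda^m<\Lambda T$. So every step in the cycle satisfies $h\le\Lambda T$. Since $a\le\gamma$, we have $ah\le\Lambda\beta\le1$. By (4), during a hold,

$$g(t)=(I-h(t)S)g_k+Sd,\qquad\|d\|\le8\,\Delta\omega.\tag{10}$$

Here and below, $\Delta\omega$ is the growth of $\omega$ over the period considered.

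Let $A_j=\|\Pi_jg\|$ for $j<m$. A hold of level $i$ has step at most $\Lambda^{i+1}$. This gives three facts.

- A hold of level $i<j$ acts on band $j$ by factors in $[0,1]$. It increases $A_j$ by at most $8\Lambda^{-j}\Delta\omega$.
- A hold of level $i>j$ starts with $A_j\le\theta\Lambda^j$. It multiplies $A_j$ by at most $\Lambda^{i+1-j}$ and adds at most $8\Lambda^{-j}\Delta\omega$.
- During a level-$j$ block, including its inner calls, $A_j$ exceeds its initial value by at most $8\Lambda^s\Lambda^{-j}\Delta\omega$. At the end of the block, $A_j$ is at most $\frac23$ of its initial value plus the same amount.

The third fact follows from (6) and the first fact. Indeed, the factor reached in the middle of a hold is a convex combination of two consecutive partial products. Each of the $s$ holds of level $j$ amplifies an earlier perturbation by at most $\Lambda$.

*Part 2: events in a cycle.* Consider $\Phi_j=\max\{0,\ln(2A_j/(\theta\Lambda^j))\}$. After Step 2, $\Phi_j\le\ln(4/\theta)\le CL$. Apart from perturbations, a completed level-$j$ block lowers $\Phi_j$ by at least $\ln\frac32>\frac13$, and a hold of level $i>j$ raises it by at most $2^{i-j}\ln\Lambda$. The perturbations add at most $C\Lambda^{-2j}\omega/\theta$ in total.

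Let $M_j$ be the number of level-$j$ blocks begun so far. Since $\Phi_j\ge0$,

$$M_j\le F_j+3s\ln\Lambda\sum_{j<i<m}2^{i-j}M_i,\qquad F_j=C(L+\Lambda^{-2j}\omega/\theta).$$

Denote the sum by $Y_j$. Then $Y_{m-1}=0$ and $Y_{j-1}=2(M_j+Y_j)\le2F_j+\Gamma Y_j$. Hence

$$M_j\le\sum_{j\le i<m}\Gamma^{i-j}F_i\le C\big(L\Gamma^{m-j}+\Lambda^{-2j}\omega/\theta\big).$$

By (9), the number of events so far in the cycle is at most

$$C\big(L\bar T^{(1+\eta)/2}+L^6\bar T\omega\big).\tag{11}$$

Since $\Gamma\le\Lambda^{3/4}$ and $\omega/\theta\le T$, the sum of all steps in the cycle is at most

$$T+\sum_{j<m}M_j\Lambda^{j+1}\le CLT.\tag{12}$$

*Part 3: the threshold (5) is respected.* Initially $A_j\le\gamma\Lambda^{j+1}\le\Lambda\beta$. Step 2 changes $g$ by at most $\beta+8\beta^3$. The three facts of Part 1 then give $A_j\le C\beta$ throughout the cycle.

Let $\Pi=\sum_{j\ge m}\Pi_j$. Every step acts on the range of $\Pi$ by factors in $[0,1]$. Since $\Lambda^{-2m}\le1/T$, (10) yields

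$$\|S\Pi g\|\le\gamma+8\theta\le2\beta/T.$$

By (12), $\Pi g$ moves by at most $CL\beta$ during the cycle. Also $m\le CL$, so $\sum_{j<m}A_j\le CL\beta$. Thus $\|g\|$ stays within $CL\beta=C/L$ of $1$. For large $\kappa$ it stays in $[\frac12,\frac32]$.

At the start of a hold of level $j$, the bands $i<j$ have just been damped. Therefore

$$h\|Sg_k\|\le\Lambda^{j+1}\big(m\theta+C\beta\Lambda^{-j}+2\beta/T\big)\le C\beta.$$

The same bound holds in Step 2. With (10), this proves (5) for large $\kappa$.

Every cycle has boundedly many events and lasts at least $\beta^3/2$, so there is no Zeno behavior. Lemma 1 shows that the rule is $\varepsilon$-optimal and that $t^*\le C\kappa$.

*Part 4: progress.* Call a cycle *regular* if it is not aborted and $T=\beta/\gamma$. Let $\mu$ be the spectral measure of $S$ for the initial unit vector $g$. Under the probability measure $\lambda^2d\mu/\gamma^2$, the mean of $1/\lambda$ is at most $1/\gamma$. Jensen's inequality for the increasing concave function $x\mapsto x/(x+2T)$ gives

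$$\|S\Pi(I-TS)g\|^2\le\int\frac{\lambda^2\,d\mu}{1+2T\lambda}\le\frac{\gamma^2}{1+2\beta}.$$

Later steps do not amplify this part, and perturbations add at most $8\theta$ to its norm. The damped bands contribute at most $m\theta$. Since $\theta=\beta^2\gamma$, a regular cycle multiplies $\|Sg\|$ by at most

$$(1+2\beta)^{-1/2}+(m+8)\beta^2\le e^{-\beta/4}.$$

Any other cycle multiplies $\|Sg\|$ by at most $2\kappa$.

*Part 5: total count.* We have $\omega(t^*)\le C\bar D$, so at most $CL^6\bar D$ cycles are aborted before $t^*$. A completed cycle that is not regular has $T=\bar T$ and lasts at least $\bar T/2$. At most $C\kappa/\bar T$ such cycles end before $t^*$.

Because $\kappa^{-3}V\le\|Sg\|^2\le2V$, the net fall of $\ln\|Sg\|$ before $t^*$ is at most $CL$. Part 4 therefore limits the total number of cycles to $CL^9(\bar D+\kappa/\bar T)$. Summing (11) and using $1\le\bar T\le\kappa$, we bound the event count by

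$$CL^{10}\big(\kappa^{1+\eta/2}\bar T^{-1/2}+\bar D\bar T\big).$$

The choice of $\bar T$ gives the claim. ∎

**Remark 2.** The last display explains the cube root. Holds of size $\bar T$ require about $\bar T^{-1/2}$ damping events per unit time. Each unit of attack time can force about $\bar T$ further events. The next section shows that this balance is unavoidable.

## 4 Lower Bounds on the Number of Events

In this section $\varepsilon\le10^{-7}$. All examples have scalar followers, an undirected graph, $a=0$, $\psi=0$, $B_i=Q_{ii}=R_{ii}=1$ and $R_{ij}=0$. Then $S=P=H$ and $g=e$, so the optimal law is the local law $u_i=-e_i$.

Let $y^\circ(t)=e^{-tH}y(0)$ and $\tilde y=y-y^\circ$. If the cost is finite, then $V\to0$ along a sequence of times. So (3) gives $J-V_0=\int_0^\infty\|\alpha v+g\|^2dt$. Also $\alpha v+g=\dot{\tilde y}+H\tilde y$. Every $\varepsilon$-optimal rule therefore satisfies, for all $t$,

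$$\int_0^t\|\alpha v+g\|^2=\int_0^t\big(\|\dot{\tilde y}\|^2+\|H\tilde y\|^2\big)+V(\tilde y(t))\le\varepsilon V_0.\tag{13}$$

By (3), it also satisfies $V(y(t))\le(1+\varepsilon)V_0$.

### 4.1 A test network

Let $\kappa\ge1024$ and $b=1/\kappa$. Every follower is joined to the leader with weight $b$. The followers form three components.

- There is a *ring* of $M=\lceil\kappa\rceil$ followers with edge weights $(1-b)/4$. Initially, exactly one of them has a nonzero neighborhood error.
- There are two *pairs*, each with one edge of weight $(1-b)/2$. For a pair with errors $e'$ and $e''$, put $\xi=(e'+e'')/\sqrt2$ and $w=(e'-e'')/\sqrt2$. These modes have eigenvalues $b$ and $1$. Initially $\xi=\sqrt b$ and $w=0$.

Scale the error in the ring so that each component contributes $1$ to $V_0=3$. By (13), each pair satisfies

$$\xi(t)\ge\sqrt b\,(e^{-1}-\sqrt{3\varepsilon})\ge\sqrt b/3,\qquad0\le t\le\kappa.\tag{14}$$

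In particular $t^*>\kappa$. Let $K$ be the number of events in $[0,\kappa)$. Let $h_0,\dots,h_{K-1}$ be the lengths of their holds, with the last one cut at time $\kappa$.

The pairs will rule out long holds. The ring converts this restriction into a lower bound on $K$.

**Lemma 3.** Consider an $\varepsilon$-optimal rule on the test network, under an admissible attack that never blocks the ring. Let $64\le T\le\kappa/16$. If holds of length at most $T$ cover at least half of $[0,\kappa]$, then $K\ge\kappa/(50\sqrt T)$.

*Proof.* We may assume $K\le\kappa/2$. Put $p(\lambda)=\prod_k(1-h_k\lambda)$. The eigenvalues of the ring are the values of

$$\lambda(\zeta)=b+\tfrac{1-b}4(2-\zeta-\zeta^{-1})=\chi(\zeta)\chi(\zeta^{-1}),\qquad\chi(\zeta)=\tfrac{1+\sqrt b}2-\tfrac{1-\sqrt b}2\zeta,$$

at the $M$-th roots of unity. Write $\langle\cdot\rangle_M$ for the average over these roots and $\langle\cdot\rangle$ for the average over the unit circle.

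The ring contributes at most $4$ to $V(y(\kappa))$, so $\langle p^2/\lambda\rangle_M\le4\langle1/\lambda\rangle_M$. Direct integration gives $\langle1/\lambda\rangle=\sqrt\kappa$. Since $1/\lambda$ decreases away from $\zeta=1$, we have $\langle1/\lambda\rangle_M\le\sqrt\kappa+\kappa/M$.

The function $(p^2-1)/\lambda$ is a trigonometric polynomial of degree less than $M$, so its two averages agree. Hence $\langle p^2/\lambda\rangle\le7\sqrt\kappa$.

The function $F(\zeta)=\zeta^Kp(\lambda(\zeta))/\chi(\zeta)$ is analytic on the closed unit disc, and $\langle|F|^2\rangle\le7\sqrt\kappa$. Applying Cauchy–Schwarz to its Taylor series gives

$$|F(\zeta)|^2\le\frac{7\sqrt\kappa}{1-|\zeta|^2}.$$

Take $\zeta=1-x$ with $x=4/\sqrt T\le1/2$. Then $0<\chi(\zeta)\le x$, $\lambda(\zeta)\le-1/T$, $1-\zeta^2\ge x$ and $\zeta^{-1}\le e^{2x}$. Since $p$ is positive and decreasing on the negative axis,

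$$p(-1/T)^2\le28\sqrt{\kappa/T}\,e^{16K/\sqrt T}.$$

On the other hand, $1+h/T\ge2^{h/T}$ for $h\le T$. The hypothesis therefore gives $p(-1/T)^2\ge2^{\kappa/T}$. Since $28\sqrt u\le2^{u/2}$ for $u\ge16$, we obtain $16K/\sqrt T\ge\kappa\ln2/(2T)$. This implies the claim. ∎

### 4.2 Pulse attacks

Fix $0<\delta\le\tau/4$. The *pulse of event $k$* is the interval $[t',t'+\delta)$, where $t'$ is the first multiple of $1/4$ strictly after $t_k$. It lies in $[t_k,t_k+1/2]$.

In a *pulse attack*, $\Omega$ is the union of the pulses of at most $D/\delta$ events, whose indices are chosen in advance. During the part of $\Omega$ in hold $k$, exactly one follower is blocked. It belongs to a pair with the smaller value of $|w(t_k)|$. It is the first follower of that pair if $w(t_k)\ge0$, and the second otherwise.

Such an attack is $D$-admissible. Its action in hold $k$ is determined at time $t_k$, so it can be constructed event by event against any rule. The empty attack is a pulse attack.

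For $t_k\ge1/2$, let $j(k)$ be the last event with $t_{j(k)}\le t_k-1/2$. Call hold $k<K$ *exposed* if $t_k\ge1/2$, $h_k\ge1$, and the pulse of $j(k)$ is contained in $\Omega$.

**Lemma 4.** For an $\varepsilon$-optimal rule on the test network under a pulse attack,

$$\sum_{h_k\ge1}h_k^3\le2592\,\varepsilon\kappa^3,\qquad\sum_{k\ \rm exposed}h_k^3\le\frac{\kappa}{100\,\delta^2}.\tag{15}$$

*Proof.* If $h_k\ge1$, the second half of hold $k$ is free of attack. There, $\alpha v+g$ is affine in time with slope $-Hg_k$. Its squared norm integrates to at least $h_k^3\|Hg_k\|^2/96$. By (13),

$$\sum_{h_k\ge1}h_k^3\|Hg_k\|^2\le288\,\varepsilon.\tag{16}$$

By (14), $\|Hg_k\|\ge b^{3/2}/3$. This gives the first inequality.

Let $\omega_k$ be the attack time in hold $k$. In the pair that is not blocked, $w$ is multiplied by $1-h_k$. In the other pair, with $\operatorname{sgn}0=1$,

$$w(t_{k+1})=(1-h_k)w(t_k)+\operatorname{sgn}(w(t_k))\,\omega_k\,\frac{\xi(t_k)+|w(t_k)|}2.$$

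Let $X_k$ be the sum of $|w(t_k)|$ over the two pairs. We claim that

$$X_{k+1}\ge\max\{0,1-h_k\}X_k+\omega_k\sqrt b/6.\tag{17}$$

For $h_k\le1$, the two terms in the formula for $w(t_{k+1})$ have the same sign, and (17) follows from (14). For $h_k>1$, the first term can cancel at most $(h_k-1)|w(t_k)|$ of the second. The unblocked pair contributes at least that amount, because its value of $|w(t_k)|$ is at least as large. So (17) holds in this case too.

Let hold $k$ be exposed, and put $j=j(k)$. Then $\sum_{i=j}^{k-1}\omega_i\ge\delta$ and $\sum_{i=j+1}^{k-1}h_i<1/2$. Iterating (17) gives $X_k\ge\delta\sqrt b/12$. Thus

$$\|Hg_k\|^2\ge X_k^2/2\ge\delta^2b/288.$$

Substitution into (16) gives the second inequality, since $288^2\varepsilon<1/100$. ∎

### 4.3 Optimality of the designs

**Theorem 3.** Let $\varepsilon\le10^{-7}$, $\kappa\ge2$ and $0\le D\le\kappa$. There are an absolute constant $c>0$ and a constant $c_\varepsilon>0$, depending only on $\varepsilon$, such that

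$$\begin{aligned}
\text{(a)}\quad&E(\varepsilon,\kappa,0)\ge c\big(\varepsilon^{-1/2}\ln\kappa+\varepsilon^{-1/4}\kappa^{1/2}\big),\\
\text{(b)}\quad&E(\varepsilon,\kappa,D)\ge c_\varepsilon\big(\kappa^{1/2}+D^{1/3}\kappa^{2/3}\big),\\
\text{(c)}\quad&E_{\rm time}(\varepsilon,\kappa,D)\ge c_\varepsilon\,\kappa^{5/6}\min\{D^{1/3},D^{1/6}\}.
\end{aligned}$$

*Proof.* It suffices to establish each term of a sum separately.

*(a), first term.* Take $m=1+\lfloor\log_4\kappa\rfloor$ followers with no edges between them and with $b_j=4^{-j}$ for $0\le j<m$. Let $y_j(0)=(mb_j)^{-1/2}$, so that $V_0=1$. Put $m'=\lceil m/2\rceil$.

For $t\le4^{m'}$, at least $m/2$ modes each contribute at least $e^{-8}/m$ to $V(y^\circ(t))$. By (13), $\sqrt{V(y(t))}\ge e^{-4}/\sqrt2-\sqrt\varepsilon>\sqrt\varepsilon$. Hence $t^*>4^{m'}$.

For $j<m'$, let $k_j$ be the number of events in $(4^j,4^{j+1})$. On this interval the optimal input $\dot y_j^\circ$ has slope at least $e^{-4}b_j^{3/2}m^{-1/2}$. The actual input has at most $k_j+1$ constant pieces. A function with slope at least $q$ on an interval of length $h$ has squared $L^2$ distance at least $q^2h^3/12$ from the constants. So (13) implies

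$$\sum_{j<m'}\frac{9e^{-8}}{4m(k_j+1)^2}\le\varepsilon.$$

By convexity, the mean of $k_j+1$ is at least $(9e^{-8}/(8\varepsilon))^{1/2}$. Therefore $\sum_jk_j\ge m'/(100\sqrt\varepsilon)$.

*(a), second term.* Let $T=72\sqrt\varepsilon\,\kappa$, so that $T\le\kappa/16$. If $T<64$, the second term is at most $\varepsilon^{-1/2}$ and is covered by the first. Otherwise use the test network without attack. By (15), holds longer than $T$ have total length at most $2592\varepsilon\kappa^3/T^2=\kappa/2$. Lemma 3 gives $K\ge c\varepsilon^{-1/4}\kappa^{1/2}$.

*(b).* The term $\kappa^{1/2}$ follows from (a). For $D>0$, put

$$\delta=\tfrac\tau4(D/\kappa)^{2/3},\qquad T=1/\delta\ge64.$$

Both $D/\delta$ and $\kappa/\sqrt T$ are constant multiples of $D^{1/3}\kappa^{2/3}$. If $T>\kappa/16$, then $\kappa/\sqrt T<4\sqrt\kappa$, and (a) suffices.

Otherwise, attack the test network with the pulses of the first $\lfloor D/\delta\rfloor$ events. If $K>D/\delta$, we are done. If not, every hold longer than $T$ that starts in $[1/2,\kappa)$ is exposed. By (15), these holds have total length at most $\kappa/100$.

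At most one hold longer than $T$ starts before time $1/2$. The first inequality of (15) bounds its length by $\kappa/10$. Lemma 3 now gives $K\ge\kappa/(50\sqrt T)$.

*(c).* For $D>0$, put

$$\delta=\tfrac\tau4\min\{D,1\},\qquad q=\lceil\delta D\rceil,\qquad T=\big(\kappa/(q\delta^2)\big)^{1/3}.$$

Then $q\delta\le D$ and $T\ge(2\delta^2)^{-1/3}\ge64$. Moreover,

$$\kappa/\sqrt T=\kappa^{5/6}(q\delta^2)^{1/6}\ge c_\varepsilon\kappa^{5/6}\min\{D^{1/3},D^{1/6}\}.$$

As in (b), we may assume $T\le\kappa/16$.

The holds of a timetable are known in advance. Select $q$ of the holds that are longer than $T$ and start in $[1/2,\kappa)$, or all of them if there are fewer. For each selected hold $k$, use the pulse of $j(k)$. All selected holds are then exposed.

By (15), the cubes of their lengths sum to at most $qT^3/100$. So fewer than $q/100$ holds were selected. This means that all candidates were selected, and their total length is at most $qT/100$.

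If there is any candidate, then $q>100$, and so $q\le2\delta D\le2\delta\kappa$. In that case $qT=(q^2\kappa/\delta^2)^{1/3}\le2\kappa$. The candidates therefore cover at most $\kappa/50$. A long hold starting before time $1/2$ covers at most $\kappa/10$. Lemma 3 completes the proof. ∎

Theorems 1–3 combine as follows.

**Corollary 1.** Let $\varepsilon\le10^{-7}$. For $\kappa\ge2$, both $E(\varepsilon,\kappa,0)$ and $E_{\rm time}(\varepsilon,\kappa,0)$ are within absolute constant factors of $\varepsilon^{-1/2}\ln\kappa+\varepsilon^{-1/4}\kappa^{1/2}$. For fixed $\varepsilon$ and $\kappa\to\infty$, uniformly in $0\le D\le\kappa$,

$$E(\varepsilon,\kappa,D)=\kappa^{o(1)}\big(\kappa^{1/2}+D^{1/3}\kappa^{2/3}\big).$$

If $D>0$ is also fixed, then $E_{\rm time}/E\ge\kappa^{1/6-o(1)}$.

**Remark 3.** The attack-free order is unchanged if each follower may use its own event times and events are counted per follower. Indeed, each example above can be realized as a single follower with a vector state, $b_1=1$ and $Q_{11}=H^2$. Parts (b) and (c) are proved for common event times and use selective blocking. If all followers are blocked together, as in [1], and $a=0$ and $\psi=0$, an attack only pauses the motion.

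## 5 Example

Consider a platoon of $N$ scalar single integrators on an undirected path, with unit weights and only the first follower joined to the leader. Take $Q_{ii}=R_{ii}=1$ and $R_{ij}=0$. The optimal law is $u_i=-e_i$. Before time is normalized, the eigenvalues of $H$ are $4\sin^2\frac{(2j-1)\pi}{4N+2}$ for $1\le j\le N$. Thus $\kappa\sim16N^2/\pi^2$. All counts below are derived analytically.

In normalized time, a stabilizing constant period is less than $2$. Each event then multiplies the slowest mode by at least $1-2/\kappa$. Periodic sampling therefore needs at least order $N^2$ events.

The rule that waits until equality holds in (5) uses the step $h=\sigma\|g\|/\|Sg\|$. For $\sigma=1$ this is the step of Dai and Yang [21]. Suppose $\kappa\ge2/\sigma$, and choose $g(0)$ in the span of the two extreme eigenvectors so that $h=2/(1+1/\kappa)$. Both components are multiplied in modulus by $(\kappa-1)/(\kappa+1)$, so the same step repeats forever. This rule also needs at least order $N^2$ events.

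For fixed $\varepsilon$, the comparison is as follows.

| Rule | Attack | Worst-case event count |
|---|---|---|
| Periodic sampling | none | $\Omega(N^2)$ |
| Waiting for equality in (5) | none | $\Omega(N^2)$ |
| Timetable (7) | none | $O(N)$ |
| Algorithm 1 | admissible, $D$ fixed | $O(N^{4/3+2\eta})$ |

The lower bounds of Theorem 3 concern the worst network with a given $\kappa$. They are not claimed for this particular platoon.

## 6 Conclusion

For fully actuated first-order followers with a common scalar drift that sample the team-optimal law at common instants, we have determined the worst-case number of events needed for near-optimal formation at small tolerance. The answer is exact up to constants without attacks, and up to a factor $\kappa^{o(1)}$ under admissible selective DoS attacks. An attack of any fixed positive duration raises the exponent of $\kappa$ from $1/2$ to $2/3$ for event-triggered rules, and to at least $5/6$ for timetables.

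Algorithm 1 is centralized, uses the spectral projectors of $S$ and the observed attack time, and tolerates only weak unknown nonlinearities. We have not settled whether the factor $\kappa^{o(1)}$ can be removed, whether $5/6$ is the exact exponent for timetables, or what individual event times can achieve under attack. Higher-order agents and the Nash formulation of [1] are also outside these results.
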